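\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dic}{\mathrm{dic}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp limits of imitation on unseen states\\
for Wasserstein inverse reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitaoka and Eto proved that once Wasserstein inverse reinforcement learning for
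multi-objective optimization completes, the learner's actions equal the expert's on
the observed states. We prove that this guarantee does not extend to unseen states,
even asymptotically. There is a single distribution of problems with nine objectives
on which, with probability $0.99$ and for all sample sizes at once, their algorithm
completes after two updates and then acts wrongly on almost every state.

We also determine how much of this failure remains for actions in
$\{0,\ldots,R\}^d$. With $N$ observations, the worst-case error of a completed run
has order $\min\{1,d\log(dR)/N\}$. The upper bound holds for every weight that imitates
the data. The lower bound holds for the algorithm itself, including for $0$-$1$
actions.
\end{abstract}

\section{Introduction}

To automate a task such as shift scheduling by multi-objective optimization, one
has to decide how the objectives are weighted. Inverse reinforcement learning
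\cite{NR00} takes these weights from the past decisions of an expert. The weights
are useful insofar as they also produce the expert's decisions on future instances.

Wasserstein inverse reinforcement learning (WIRL) for multi-objective optimization,
also called intention learning, repeatedly moves the weight by the difference between
the mean actions of the expert and the learner \cite{KE23a}. Kitaoka and Eto
\cite[Theorem 5.2]{KE23b} showed that, with lexicographic tie-breaking, three
conditions are equivalent: this difference vanishes, every observed action is
reproduced, and the Wasserstein distance between the two empirical distributions is
zero. Kitaoka later bounded the number of iterations needed to fit the data of
integer programs \cite{Kit24,Kit26a}.

These theorems concern the $N$ observed states. For a new state, the minimax
probability of a wrong action has order $d/N$, where $d$ is the number of objectives,
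and a suitable convex program attains it \cite{FMSM26}. For an arbitrary weight that
fits data in $\{0,\ldots,R\}^d$, the recent upper bound of \cite{Kit26b} has order
$(d^2\log(R+1)+d\log N)/N$, and the accompanying lower bound has order $d/N$. With
real features, an adversary who picks a fitting weight after seeing the sample can
make the error much larger than $d/N$ \cite{DS14}. None of these results determines
the error of the weight that WIRL computes.

In this paper, we show that WIRL can be as bad as the worst weight that fits the data.
\begin{itemize}
\item Under the assumptions of \cite{KE23b}, WIRL is not statistically consistent.
Its error can be $0$ on the sample and $1$ on the population, for one distribution
and all $N$. Such a distribution exists for every weight space of dimension at least
nine, every starting point in its relative interior, and every positive learning
rate (Theorem~\ref{thm:compact}).
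\item For actions in $\{0,\ldots,R\}^d$, WIRL can complete with error
$\Omega(\min\{1,d\log(dR)/N\})$ (Theorem~\ref{thm:lower}). Conversely, the theorem
of Kitaoka and Eto implies that every weight imitating the sample has error
$O(d\log(dR)/N)$ (Theorem~\ref{thm:upper}).
\end{itemize}
The hard problems have a constant margin. If the same update is applied to one state
at a time, it makes at most four mistakes in total (Remark~\ref{rem:online}). The
failure comes from averaging over the sample.

In \S\ref{sec:wirl}, we review intention learning and define its error on unseen
states. In \S\ref{sec:gadget}, we construct problems on which it memorizes the sample
in two updates. We treat compact feasible sets in \S\ref{sec:compact} and integer
actions in \S\ref{sec:integer}. In \S\ref{sec:related}, we compare our results and
methods with earlier ones.

\section{WIRL for multi-objective optimization}\label{sec:wirl}

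We use the setting of \cite[\S 5]{KE23b}. Let $\mathcal S$ be a set of states in an
inner product space. Each state $s$ has a non-empty compact set $Y(s)\subset\R^d$ of
feasible actions, written $h(X(s))$ in \cite{KE23b}. The solver is
\[
  a(\phi,s):=\min_{\dic}\ \argmax_{a\in Y(s)}\phi^\intercal a ,
\]
where $\min_{\dic}$ is the minimum in the lexicographic order. Let
$\Phi\subset\R^d$ be a closed convex set of weights, and let $\phi_0\in\Phi$ be the
expert's weight. Given states $s^{(1)},\ldots,s^{(N)}$, a starting point
$\phi_1\in\Phi$ and a learning rate $\alpha_k>0$, intention learning computes
\begin{equation}\label{eq:wirl}
  \phi_{k+1}=\Proj_\Phi\bigl(\phi_k-\alpha_kG(\phi_k)\bigr),\qquad
  G(\phi):=\frac1N\sum_{n=1}^N\bigl(a(\phi,s^{(n)})-a(\phi_0,s^{(n)})\bigr).
\end{equation}
This is the projected subgradient method for $F(\phi):=\phi^\intercal G(\phi)$, and it
returns an iterate with the least value of $F$. Our lower bounds hold for all
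iterates, so the rule for choosing among them does not matter.

We call $\phi$ \textbf{complete} if $G(\phi)=0$. The iteration stays at the first
complete weight it reaches. By the next proposition, a complete weight imitates the
expert on the sample. We include the short argument of Kitaoka and Eto.

\begin{proposition}[{\cite[Theorem 5.2]{KE23b}}]\label{prop:KE}
Let $\phi,\psi\in\R^d$ and $s_1,\ldots,s_M\in\mathcal S$. If
$\sum_i a(\phi,s_i)=\sum_i a(\psi,s_i)$, then $a(\phi,s_i)=a(\psi,s_i)$ for every $i$.
\end{proposition}

\begin{proof}
The numbers $\phi^\intercal(a(\phi,s_i)-a(\psi,s_i))$ are nonnegative and sum to zero.
Hence $a(\psi,s_i)$ is a maximizer for $\phi$, and
$a(\phi,s_i)\le_{\dic}a(\psi,s_i)$. The reverse inequality follows by symmetry.
\end{proof}

From now on, the states $s^{(n)}$ are drawn independently from a distribution $P$.
We assume that $\{(s,a):a\in Y(s)\}$ is a Borel set, as it is in all our examples.

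\begin{definition}
The \textbf{error} of $\phi$ is
\[
  \err(\phi):=P\{s: a(\phi,s)\ne a(\phi_0,s)\}.
\]
We write $\overline W(\phi)$ for the $1$-Wasserstein distance between the laws of
$(s,a(\phi,s))$ and $(s,a(\phi_0,s))$ under $s\sim P$. We put
$\Delta:=\sup\{\|a-a(\phi_0,s)\|:s\in\mathcal S,\ a\in Y(s)\}$. A problem has
\textbf{gap} $\gamma$ if some unit vector $e$ satisfies
$e^\intercal(a(\phi_0,s)-a)\ge\gamma$ for all $s$ and all
$a\in Y(s)\setminus\{a(\phi_0,s)\}$.
\end{definition}

The $1$-Lipschitz function $(s,a)\mapsto e^\intercal a$ and the coupling through the
common state give
\begin{equation}\label{eq:W}
  \gamma\err(\phi)\le\overline W(\phi)\le\Delta\err(\phi).
\end{equation}
In our examples $\gamma$ is a constant fraction of $\Delta$, so it suffices to study
the error.

\section{Memorization of the sample in two updates}\label{sec:gadget}

The construction works as follows. States carry real labels, and the first update
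stores their mean $x$ in the weight. In the second round, the solver recovers $x$
as the minimizer of a quadratic, and the update stores $(1,x,x^2)$. Points of this
parabola can be cut off individually by linear inequalities. We use this to offer
each state a wrong action that becomes optimal only if $x$ shows that the state's
label was not in the sample.

We will run many copies of this mechanism in the same coordinates. Fix positive
integers $\nu$ and $R$. On $\R^\nu$ and on $(\R^\nu)^8$, put
$\ip{u}{u'}:=u^\intercal u'/(\nu R^2)$. Let $b:=(R,\ldots,R)\in\R^\nu$, so that
$\ip bb=1$.

\begin{definition}\label{def:channel}
A \textbf{system of $J$ channels} over $A\subset[-1,1]$ consists of continuous maps
$w_j,v_j\colon A\to\R^\nu$, $1\le j\le J$, such that for all $i,j$ and all $x,y\in A$,
\[
  \ip{w_i(x)}{v_j(y)}=\delta_{ij}\,xy,\qquad
  \ip{w_j(x)}{w_j(x)}\le|x|,\qquad \ip{v_j(x)}{v_j(x)}\le|x|.
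\]
\end{definition}

Fix such a system, a number $0<\eta\le1/12$, a set of labels $\Sigma\subset(0,1]$
and a compact set $\Gamma\subset[0,1]$. For each label $\sigma$, fix a set $E_\sigma$
with $0\in E_\sigma\subset\Gamma$ and a compact set $Z_\sigma\subset\Gamma$. Put
$\rho_\sigma(T):=\frac12\dist(T,E_\sigma)^2$, and note that $\rho_\sigma(T)\le T^2$.
Define vectors in $(\R^\nu)^8$ by
\begin{align*}
 p_{j,\sigma}&:=\bigl(b,\,0,\,0;\ w_j(\eta),\,w_j(\eta\sigma);\ 0,\,0,\,0\bigr),\\
 q_{j,T}&:=\bigl(0,\,-b,\,0;\ v_j(\eta(T^2-1)),\,v_j(-2\eta T);\
        w_j(\eta),\,w_j(\eta T),\,w_j(\eta T^2)\bigr),\\
 z_{j,\sigma,T}&:=\bigl(0,\,0,\,-b;\ 0,\,0;\
        v_j(\eta(T^2-\rho_\sigma(T))),\,v_j(-2\eta T),\,v_j(\eta)\bigr),
\end{align*}
for $\sigma\in\Sigma$ and $T\in\Gamma$. We assume that all arguments of $w_j$ and
$v_j$ above lie in $A$. Definition~\ref{def:channel} gives
\begin{align}
 \ip{p_{i,\sigma}}{q_{j,T}}&=\delta_{ij}\,\eta^2(T^2-1-2T\sigma)\in[-2\eta^2,0],
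   \label{eq:pq}\\
 \ip{q_{i,x}}{z_{j,\sigma,T}}&=\delta_{ij}\,\eta^2\bigl((x-T)^2-\rho_\sigma(T)\bigr).
   \label{eq:qz}
\end{align}
The last five blocks of each of these vectors have total squared norm at most
$6\eta\le1/2$. By the Cauchy--Schwarz inequality, for any choice of subscripts,
\begin{equation}\label{eq:pp}
  \ip{p}{p'}\ge\tfrac12,\qquad \ip{q}{q'}\ge\tfrac12,\qquad \ip{p}{z}=0 .
\end{equation}

Each state $s$ has a feasible set $Y(s)=a_s-U(s)$, where $a_s$ is an arbitrary base
point. The set $U(s)$ consists of $0$ together with
\begin{itemize}
\item $p_{j,\sigma}$ and all $z_{j,\sigma,T}$ with $T\in Z_\sigma$, if $s$ is a
\textbf{carrier} of type $(j,\sigma)$;
\item all $q_{j,T}$ with $T\in\Gamma$, if $s$ is a \textbf{reader} of channel $j$.
\end{itemize}
A state may have both roles or neither. The solver selects the $u\in U(s)$ that
minimizes $\ip\phi u$, and the lexicographically \emph{largest} one in case of a tie.
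The first three blocks show that
\begin{equation}\label{eq:order}
  p>_{\dic}0,\qquad 0>_{\dic}q,\qquad 0>_{\dic}z .
\end{equation}
The expert's weight is a positive multiple of $\psi_0:=(b,-b,-b;0,0;0,0,0)$. We have
$\ip{\psi_0}{u}=1$ for every nonzero $u\in U(s)$. Thus $a_s$ is the expert's unique
optimal action, and the problem has gap $R\sqrt{\nu/3}$.

For a given sample, let $c_j$ and $r_j$ be the numbers of carriers and readers of
channel $j$, counted with multiplicity. Put $\mathcal J:=\{j:c_j\ge1\}$. For
$j\in\mathcal J$, let $x_j$ be the mean label of these $c_j$ carriers. Put
\[
  \theta:=\frac{\alpha_2}{\alpha_1},\qquad C:=\sum_{j\in\mathcal J}c_j,\qquad
  B:=\theta\sum_{j\in\mathcal J}r_j .
\]

\begin{lemma}\label{lem:gadget}
Run \eqref{eq:wirl} from $\phi_1=0$ without projection. Assume that
\begin{enumerate}
\item[(a)] every sampled carrier type $(j,\sigma)$ satisfies $r_j\ge1$ and
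$x_j\in E_\sigma$;
\item[(b)] $C\ge1$ and $4\eta^2<B/C<1/(4\eta^2)$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(1)] $\phi_1$ errs at every carrier, and $\phi_2$ errs at every reader of a
channel in $\mathcal J$.
\item[(2)] $\phi_3$ is complete. If also $x_j\notin Z_\sigma$ for every sampled
carrier type $(j,\sigma)$, then the expert's action is the unique maximizer for
$\phi_3$ at every sampled state.
\item[(3)] If $j\in\mathcal J$ and $x_j\in Z_\sigma\setminus\overline{E_\sigma}$, then
the expert's action is not a maximizer for $\phi_3$ at a carrier of type $(j,\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $\phi_1=0$ all actions tie. By \eqref{eq:order}, each carrier selects its vector
$p$, and every other state selects $0$. Hence $\phi_2=(\alpha_1/N)\bar p$, where
$\bar p$ is the sum of the vectors $p$ of the $C$ sampled carriers.

By \eqref{eq:pp}, we have $\ip{\bar p}{p}>0$ and $\ip{\bar p}{z}=0$ for all $p$ and
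$z$. By \eqref{eq:pq}, $\ip{\bar p}{q_{j,T}}=0$ for $j\notin\mathcal J$, and
\[
  \ip{\bar p}{q_{j,T}}=\eta^2c_j\bigl((T-x_j)^2-1-x_j^2\bigr)\qquad(j\in\mathcal J).
\]
The last expression has its unique minimum at $T=x_j$, which lies in $\Gamma$ by (a),
and the minimum is negative. So at $\phi_2$, every reader of a channel
$j\in\mathcal J$ selects $q_{j,x_j}$. Every other state selects $0$, by
\eqref{eq:order}. This proves (1) and gives
\[
  \phi_3=\frac{\alpha_1}{N}\,\xi,\qquad
  \xi:=\bar p+\theta\sum_{j\in\mathcal J}r_j\,q_{j,x_j}.
\]
From \eqref{eq:pq}, \eqref{eq:pp} and (b), for all $p$ and $q$,
\[
  \ip\xi p\ge\frac C2-2\eta^2B>0,\qquad \ip\xi q\ge\frac B2-2\eta^2C>0 .
\]
From \eqref{eq:qz}, for $j\in\mathcal J$,
\begin{equation}\label{eq:test}
  \ip{\xi}{z_{j,\sigma,T}}=\theta r_j\eta^2\bigl((x_j-T)^2-\rho_\sigma(T)\bigr).
\end{equation}
If $(j,\sigma)$ is sampled, then $x_j\in E_\sigma$, so
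$\rho_\sigma(T)\le\frac12(x_j-T)^2$. Thus \eqref{eq:test} is nonnegative, and it is
positive unless $T=x_j$. Together with \eqref{eq:order}, this proves (2). Under the
hypothesis of (3), the choice $T=x_j$ is available and $\rho_\sigma(x_j)>0$, so
\eqref{eq:test} is negative.
\end{proof}

\begin{remark}\label{rem:online}
These problems are easy for the perceptron \cite{Nov62,Col02}. Start from $\phi=0$,
visit any sequence of states, and add the selected vector $u$ to $\phi$ after each
visit. Always $\ip\phi u\le0$ and $\ip uu\le3/2$. After $t$ mistakes we therefore have
$\ip{\phi}{\psi_0}=t$ and $\ip\phi\phi\le3t/2$. Since $\ip{\psi_0}{\psi_0}=3$, it
follows that $t\le4$.
\end{remark}

\section{Error of intention learning concerning compact feasible sets}
\label{sec:compact}

In this section, we show that the assumptions of \cite{KE23b} give no guarantee on
unseen states, however large the sample is.

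\begin{theorem}\label{thm:compact}
Let $\Phi\subset\R^d$ be a closed convex set of dimension at least $9$, and let
$\phi_1$ lie in its relative interior. Let $\alpha_k>0$ be any learning rate, and let
$0\le\varepsilon<1$. Then there exist a distribution $P$ on a compact set
$\mathcal S\subset\R$, uniformly bounded compact feasible sets, and $\phi_0\in\Phi$,
forming a problem with gap $\Delta/3>0$, with the following property.

Draw $s^{(1)},s^{(2)},\ldots$ independently from $P$. With probability at least
$0.99$, for all $N\ge1$ simultaneously, intention learning on the first $N$ states
satisfies:
\begin{enumerate}
\item[(1)] $\phi_3$ is complete. If $\varepsilon>0$, the expert's action is the unique
maximizer for $\phi_3$ at every sampled state.
\item[(2)] The states at which the expert's action is not a maximizer for $\phi_3$
have probability at least $1-\varepsilon$.
\item[(3)] $\err(\phi_k)\ge1-\varepsilon$ and
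$\overline W(\phi_k)\ge(1-\varepsilon)\Delta/3$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

With $\varepsilon=0$, the empirical Wasserstein distance is zero while the learner is
wrong on almost every state. With $\varepsilon>0$, the theorem shows that the failure
cannot be detected by checking the final weight for ties on the data. The theorem
applies, for example, to the probability simplex in $\R^{10}$ with the uniform
starting weight.

We take the labels from the following classical set (cf.\ \cite{Myc64}).

\begin{lemma}\label{lem:cantor}
There is a compact set $\Sigma\subset(0,1]$ that is linearly independent over
$\mathbb Q$ and carries a probability measure without atoms.
\end{lemma}

\begin{proof}
Start from $[1/2,1]$. At stage $M$, choose two interior points of each current
interval so that all $2^M$ points are linearly independent over $\mathbb Q$. Surround
them by disjoint closed subintervals of positive length at most $2^{-M}$. By
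continuity, we can make these so short that no nontrivial relation with integer
coefficients in $[-M,M]$ holds among points taken one from each interval. Let $\Sigma$
be the intersection of all stages. Finitely many distinct points of $\Sigma$ lie in
distinct intervals at every late stage, so they are independent. Since $\Sigma$ is
homeomorphic to $\{0,1\}^{\mathbb N}$, it carries the fair coin-tossing measure.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compact}}]
We first work in $\R^8$, starting from $0$ and without projection.

\emph{The problem.}
In \S\ref{sec:gadget}, take $\nu=R=J=1$, $A=[-1,1]$, $w_1(x)=v_1(x)=x$ and
$\Gamma=[0,1]$. Choose $0<\eta\le1/12$ with $4\eta^2<\theta<1/(4\eta^2)$. Let
$\mathcal S=\Sigma$ and $P$ be given by Lemma~\ref{lem:cantor}. The state $\sigma$ is
both a reader and a carrier of type $(1,\sigma)$, with base point $0$. Then
$B/C=\theta$ for every sample, so condition (b) of Lemma~\ref{lem:gadget} holds.

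Let $\bar\sigma$ be the mean of $P$. Define
\begin{align*}
  A_{\sigma,M}&:=\{(\sigma+\sigma_2+\cdots+\sigma_M)/M:
      \sigma_2,\ldots,\sigma_M\in\Sigma\},\\
  E_\sigma&:=\{0\}\cup\bigcup_{M\ge1}
      \{x\in A_{\sigma,M}:|x-\bar\sigma|\le2M^{-1/4}\}.
\end{align*}
The sets in the last union are compact and shrink towards $\bar\sigma$. Hence
$\overline{E_\sigma}\subset E_\sigma\cup\{\bar\sigma\}$. If $x\in A_{\sigma,M}$, then
$\sigma$ has a positive coefficient in the unique expansion of $x$ as a rational
combination of elements of $\Sigma$. Therefore
\begin{equation}\label{eq:finite}
  \text{each $x\in\R$ lies in $\textstyle\bigcup_MA_{\sigma,M}$ for only finitely
  many $\sigma$.}
\end{equation}

Let $X_N$ be the mean of the first $N$ states, and put
$K:=\{\bar\sigma,X_1,X_2,\ldots\}$. If $\varepsilon=0$, take $Z_\sigma:=[0,1]$.
Suppose that $\varepsilon>0$. By the strong law of large numbers, the countable set
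$K$ is almost surely compact. Let $\sigma\sim P$ be independent of the sample.
By \eqref{eq:finite} and the absence of atoms, $K$ and $A_{\sigma,M}$ are almost
surely disjoint, and thus at positive distance. So there are constants $\delta_M>0$
with
\[
  \Pr\bigl[\dist(K,A_{\sigma,M})<\delta_M\bigr]\le2^{-M}\varepsilon/200 .
\]
We take the compact sets
\[
  Z_\sigma:=\{T\in[0,1]:\dist(T,A_{\sigma,M})\ge\delta_M\text{ for all }M\}.
\]
Then $\Pr[K\not\subset Z_\sigma]\le\varepsilon/200$. By Markov's inequality, with
probability at least $0.995$ over the sample sequence,
\begin{equation}\label{eq:K}
  P\{\sigma:K\subset Z_\sigma\}\ge1-\varepsilon .
\end{equation}
For $\varepsilon=0$, \eqref{eq:K} always holds.

\emph{The run.}
By Hoeffding's inequality, $|X_N-\bar\sigma|\le2N^{-1/4}$ holds for all $N$, except
with probability at most $\sum_{N\ge1}2e^{-8\sqrt N}<0.001$. Since $X_N$ has no atoms,
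almost surely $X_N\ne\bar\sigma$ for all $N$. These two events and \eqref{eq:K} hold
together with probability at least $0.99$. Assume that they hold, and fix $N$. The
mean label in Lemma~\ref{lem:gadget} is $X_N$.

If $\sigma$ is among the first $N$ states, then $X_N\in A_{\sigma,N}$ and hence
$X_N\in E_\sigma$. This is condition (a). If $\varepsilon>0$, then also
$X_N\notin Z_\sigma$. So Lemma~\ref{lem:gadget}(2) gives (1).

Since $X_N\notin\{0,\bar\sigma\}$, \eqref{eq:finite} shows that
$X_N\notin\overline{E_\sigma}$ for all but finitely many $\sigma$. By \eqref{eq:K},
the labels $\sigma$ with $X_N\in Z_\sigma\setminus\overline{E_\sigma}$ have
probability at least $1-\varepsilon$. So Lemma~\ref{lem:gadget}(3) gives (2).

The first two iterates have error $1$ by Lemma~\ref{lem:gadget}(1), and all later
iterates equal the third. The problem has gap $1/\sqrt3$, and
$\Delta\le\sqrt{3/2}$. Now \eqref{eq:W} gives (3).

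\emph{General $\Phi$ and $\phi_1$.}
Denote the iterates just studied by $\psi_1=0,\psi_2,\psi_3,\ldots\in\R^8$. They have
norm at most $2(\alpha_1+\alpha_2)$, for every $N$. Since $\dim\Phi\ge9$, there is an
$8$-dimensional linear subspace $H$ that is parallel to the affine hull of $\Phi$ and
orthogonal to $\phi_1$.

Project the standard basis vectors of $\R^d$ onto $H$ and apply the Gram--Schmidt
process in order, discarding dependent vectors. This yields an orthonormal basis of
$H$, and hence a linear isometry $\iota\colon\R^8\to H$. It preserves the
lexicographic order. Indeed, suppose that the first nonzero coordinate of $u\in H$ is
$u_i$. Then $u$ is orthogonal to the first $i-1$ projected vectors but not to the
$i$th. So the $i$th is not discarded, and the basis vector it produces is the first
one whose inner product with $u$ is nonzero. This inner product has the sign of $u_i$.

Choose $t>0$ so small that $\phi_1+t\iota(\psi)\in\Phi$ whenever
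$\|\psi\|\le2+2(\alpha_1+\alpha_2)$. Replace each $Y(s)$ by $t\iota(Y(s))$, and put
$\phi_0:=\phi_1+t\iota(\psi_0)$. Because $\phi_1\perp H$, the new solver at
$\phi_1+t\iota(\psi)$ returns the image under $t\iota$ of the old solver's answer at
$\psi$. By induction, $\phi_k=\phi_1+t\iota(\psi_k)$, and the projection never acts.
The gap and $\Delta$ are both multiplied by $t$, so all conclusions carry over.
\end{proof}

\begin{remark}
Imitation of reward values, as in \cite[Theorem 4.1]{KE23b}, does extend to the
population in this example. The summands of $F$ are uniformly Lipschitz in $\phi$, and
$\phi_3$ stays in a bounded set. By the uniform law of large numbers, the population
version of $F$ at $\phi_3$ tends to $0$ as $N\to\infty$. The learner's own reward thus
rates the expert's actions as nearly optimal, while the learner's actions remain far
from them.
\end{remark}

\section{Error of intention learning concerning integer actions}\label{sec:integer}

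Theorem~\ref{thm:compact} stores an arbitrarily large sample in one real number. In
this section, we determine how large the error can be when
$Y(s)\subset\{0,\ldots,R\}^d$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $d\ge8$,
$R\ge1$ and $N$ be integers with $dR\ge C_0$ and $N\ge C_0$. Assume that
\[
  (dR)^{-1/5}\le\frac{\alpha_2}{\alpha_1}\le(dR)^{1/5},\qquad \phi_1=0,\qquad
  \Phi\supset\Bigl\{\phi:\|\phi\|_\infty\le
     \frac{(\alpha_1+\alpha_2)Rd\ln(dR)}{N}\Bigr\}.
\]
Then there is a problem with finitely many states, $Y(s)\subset\{0,\ldots,R\}^d$,
$\phi_0\in\Phi$ and gap $R\sqrt d/7$, such that with probability at least $0.99$:
\begin{enumerate}
\item[(1)] $\phi_3$ is complete, and the expert's action is the unique maximizer for
$\phi_3$ at every sampled state;
\item[(2)] $\err(\phi_k)\ge c\min\{1,\,d\ln(dR)/N\}$ for every $k\ge1$.
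\end{enumerate}
\end{theorem}

Every fixed positive learning rate satisfies the first assumption once $dR$ is large.
The last assumption holds for $\Phi=\R^d$, and for any $\Phi$ with $0$ in its interior
once $N$ is large.

\begin{theorem}\label{thm:upper}
Let $d,R,N\ge1$ and $0<\delta<1$, and assume $Y(s)\subset\{0,\ldots,R\}^d$ for all $s$.
For any $P$ and $\phi_0$, with probability at least $1-\delta$, every complete
$\phi\in\R^d$ satisfies
\[
  \err(\phi)\le\frac4N\Bigl(d\log_2(4dR)+\log_2\frac7\delta\Bigr).
\]
\end{theorem}

Hence, in the range of Theorem~\ref{thm:lower} and at constant confidence, the
worst-case error of a completed run is $\Theta(\min\{1,d\log(dR)/N\})$. By
\eqref{eq:W}, the worst-case value of $\overline W$ has the order of $R\sqrt d$ times
this quantity.

The main difficulty in the lower bound is the case $R=1$. We need $\Omega(d)$
channels, each accepting $d^{\Omega(1)}$ values, although a coordinate of an action
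holds only one bit. The next lemma achieves this by letting all channels share all
coordinates. The unwanted part of each $w_j$ has low Fourier degree and the unwanted
part of each $v_j$ has high Fourier degree, so the two do not interact.

\begin{lemma}\label{lem:channels}
There is an absolute constant $c_0>0$ such that, for every power of two $\nu$ and
every $R\ge1$, the following exist: an integer $Q\ge c_0\nu^{1/4}R$, a system of at
least $\nu/2$ channels over $Q^{-1}\Z\cap[-1,1]$ with values in
$\{-R,\ldots,R\}^\nu$, and vectors $\chi_j\in\{\pm1\}^\nu$ such that each nonzero
coordinate of $w_j(x)$ or $v_j(x)$ has the sign of the same coordinate of $x\chi_j$.
\end{lemma}

\begin{proof}
Write $\nu=2^\ell$ and index the coordinates by $\omega\in\mathbb F_2^\ell$. Identify
subsets of $\{1,\ldots,\ell\}$ with binary words. The characters
$\chi_I(\omega):=(-1)^{\sum_{i\in I}\omega_i}$ are orthogonal, have squared Euclidean
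norm $\nu$, and satisfy $\chi_I\chi_{I'}=\chi_{I\triangle I'}$. We index the channels by
\[
  \mathcal I:=\bigl\{I:\bigl||I|-\ell/2\bigr|\le\sqrt\ell\,\bigr\}.
\]
Chebyshev's inequality gives $|\mathcal I|\ge3\nu/4$.

Choose $\ell_0$ so that $2^{\ell/4}(\ell+1)^{2\sqrt\ell}<2^{\ell/2-\sqrt\ell}$ for all
$\ell\ge\ell_0$. Put $\kappa:=\lfloor\ell/4\rfloor$ if $\ell\ge\ell_0$, and
$\kappa:=0$ otherwise. Every set of at least $\ell/2-\sqrt\ell$ positions supports a
binary linear code of dimension $\kappa$ whose nonzero words have weight greater than
$2\sqrt\ell$. This follows from the Gilbert--Varshamov argument: at most
$2^{\ell/4}(\ell+1)^{2\sqrt\ell}$ words lie within distance $2\sqrt\ell$ of a code of
dimension less than $\kappa$, so another generator can be added. Put $m:=2^\kappa$ and
$Q:=mR$. Then $m\ge c_0\nu^{1/4}$ for an absolute constant $c_0>0$.

For $I\in\mathcal I$, choose such a code $\mathcal C_I^-$ supported in $I$, and such a
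code $\mathcal C_I^+$ supported in the complement of $I$. For each sign, the cosets of
$(\mathcal C_I^\pm)^\perp$ partition $\mathbb F_2^\ell$ into $m$ sets of size $\nu/m$.
Let $e^\pm_{I,1},\ldots,e^\pm_{I,m}$ be the products of $\chi_I$ with their indicator
functions. These vectors have entries in $\{0,\pm1\}$, and for fixed $I$ and sign their
supports are disjoint.

The indicator of the coset through $\omega_0$ is
$m^{-1}\sum_{S\in\mathcal C_I^\pm}\chi_S(\omega_0)\chi_S$. The nonzero words
$S\in\mathcal C_I^-$ satisfy $|I\triangle S|=|I|-|S|<\ell/2-\sqrt\ell$. The nonzero
words $S\in\mathcal C_I^+$ satisfy $|I\triangle S|=|I|+|S|>\ell/2+\sqrt\ell$. Therefore
\begin{align*}
  e^-_{I,i}-\chi_I/m&\in\operatorname{span}\{\chi_S:|S|<\ell/2-\sqrt\ell\},\\
  e^+_{I,i}-\chi_I/m&\in\operatorname{span}\{\chi_S:|S|>\ell/2+\sqrt\ell\}.
\end{align*}
These two spaces are orthogonal to each other and to all $\chi_{I'}$ with
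$I'\in\mathcal I$. It follows that
\begin{equation}\label{eq:biorth}
  (e^-_{I,i})^\intercal e^+_{I',i'}=\delta_{II'}\,\nu/m^2
  \qquad(I,I'\in\mathcal I,\ 1\le i,i'\le m).
\end{equation}

For $x\in Q^{-1}\Z\cap[-1,1]$, write $Qx=t_1+\cdots+t_m$ with integers $t_i$ such that
$|t_i|\le R$ and $t_ix\ge0$, taking all $t_i=0$ if $x=0$. Define
\[
  w_I(x):=\sum_it_ie^-_{I,i},\qquad v_I(x):=\sum_it_ie^+_{I,i}.
\]
The claims about entries and signs follow from the disjoint supports. By
\eqref{eq:biorth}, $w_I(x)^\intercal v_{I'}(y)=\delta_{II'}\,\nu R^2xy$. The squared
Euclidean norms of $w_I(x)$ and $v_I(x)$ are
$(\nu/m)\sum_it_i^2\le(\nu/m)RQ|x|=\nu R^2|x|$. Dividing by $\nu R^2$ gives the
conditions of Definition~\ref{def:channel}.
\end{proof}

We also need a finite version of Lemma~\ref{lem:cantor}.

\begin{lemma}\label{lem:labels}
For every integer $L\ge1$ there are a positive integer $D\le256^L$ and a set
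$\Sigma\subset(0,1]$ of $2L$ labels with the following property. The mean of any
non-empty multiset of at most $L$ labels lies in $D^{-1}\Z$ and determines which
labels occur in the multiset.
\end{lemma}

\begin{proof}
Draw $2L$ labels independently and uniformly from $64^{-L}\{1,\ldots,64^L\}$. There are
at most $\binom{3L}{L}\le8^L$ non-empty multisets of at most $L$ indices. For two of them
with different supports, equality of the means is a nontrivial linear equation in the
labels, so it has probability at most $64^{-L}$. There are fewer than $64^L$ pairs,
so some choice avoids all these equations. In particular, its labels are distinct.
Take $D:=64^L\lcm(1,\ldots,L)$ and use the bound $\lcm(1,\ldots,L)<3^L$ of \cite{Han72}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Throughout, $C_0$ is a sufficiently large absolute constant. We do not optimize
constants.

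\emph{The parameters.}
Put $\lambda:=\ln(dR)$ and $L:=\lfloor\lambda/100\rfloor\ge\lambda/200$. Let $\nu$ be
the largest power of two with $8\nu\le d$, so that $\nu>d/16$. We use the first $8\nu$
coordinates and set the others to zero. Take $Q$ and the channels from
Lemma~\ref{lem:channels}, and take $D$ and $\Sigma$ from Lemma~\ref{lem:labels}. Then
$Q\ge(c_0/2)(dR)^{1/4}$ and $D^2\le(dR)^{1/9}$. Since $1/4-1/9>1/8$,
\begin{equation}\label{eq:eta}
  \eta:=2D^2/Q\le(dR)^{-1/8}\le1/12 .
\end{equation}
Let $\Gamma:=D^{-1}\Z\cap[0,1]$. Let $E_\sigma$ consist of $0$ and the means of all
multisets of at most $L$ labels that contain $\sigma$, and put
$Z_\sigma:=\Gamma\setminus E_\sigma$. Each argument of $w_j$ or $v_j$ in
\S\ref{sec:gadget} is $\eta$ times an element of $(2D^2)^{-1}\Z\cap[-2,2]$. It
therefore lies in $Q^{-1}\Z\cap[-1,1]$, as required.

\emph{The states.}
Put
\[
  J:=\min\bigl\{\lceil\nu/2\rceil,\ \max\{1,\lfloor N/(4\lambda)\rfloor\}\bigr\},\qquad
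  \mu:=\min\{2\lambda,N/2\},\qquad \beta:=e^{-401}/400 .
\]
Considering the cases $N<4\lambda$ and $N\ge4\lambda$ separately, we get
\begin{equation}\label{eq:Jmu}
  \min\{d\lambda/16,\ N/4\}\le J\mu\le\min\{d\lambda/4,\ N/2\}.
\end{equation}
For each $j\le J$, introduce one reader of channel $j$ with probability $\mu/N$. For
each $j\le J$ and $\sigma\in\Sigma$, introduce one carrier of type $(j,\sigma)$ with
probability $\beta\mu/(2LN)$. No state has both roles. The total mass is
$(1+\beta)J\mu/N\le1$, and the rest goes to a state with $U(s)=\{0\}$.

Fix a state $s$ and a coordinate. In each block, the arguments of $w_j$ or $v_j$ that
occur in $U(s)$ are all nonnegative or all nonpositive. This uses $0\le T\le1$ and
$\rho_\sigma(T)\le T^2$. By the sign property in Lemma~\ref{lem:channels}, the chosen
coordinate of the vectors of $U(s)$ either always lies in $\{0,\ldots,R\}$ or always
lies in $\{-R,\ldots,0\}$. Set this coordinate of $a_s$ to $R$ in the first case, and
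to $0$ otherwise. Then $Y(s)\subset\{0,\ldots,R\}^d$. Let $\phi_0\in\Phi$ be a small
positive multiple of $\psi_0$. The gap is $R\sqrt{\nu/3}\ge R\sqrt d/7$.

\emph{The sample.}
The counts $r_j$ and $c_j$ are binomial with means $\mu$ and $\beta\mu$. Consider the
following events:
\begin{enumerate}
\item[(i)] $r_j\ge1$ and $c_j\le L$ for all $j\le J$;
\item[(ii)] at least $J/2$ channels have both $r_j\ge\mu/2$ and $c_j\ge\beta\mu/2$;
\item[(iii)] $\sum_jr_j\le2J\mu$ and $\sum_jc_j\le2\beta J\mu$.
\end{enumerate}
Some $r_j$ is zero with probability at most $Je^{-\mu}$. This is at most
$\max\{e^{-\lambda},e^{-N/2}\}$, because $J\le e^\lambda$, and $J=1$ when
$\mu<2\lambda$. Some $c_j$ exceeds $L$ with probability at most
\[
  J\binom NL\Bigl(\frac{\beta\mu}{N}\Bigr)^L
  \le e^\lambda\Bigl(\frac{e\beta\mu}{L}\Bigr)^L
  \le e^{\lambda-400L}\le e^{-\lambda}.
\]
By Chebyshev's inequality, a given channel violates one of the two inequalities in
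(ii) with probability at most $8/(\beta\mu)$. By Markov's inequality, (ii) then fails
with probability at most $16/(\beta\mu)$. By Chebyshev's inequality, (iii) fails with
probability at most $2/(\beta\mu)$. Since $\beta$ is an absolute constant and
$\mu\ge\min\{2\ln C_0,C_0/2\}$, the three events hold together with probability at
least $0.99$. Assume that they do.

\emph{The run.}
Event (i) implies condition (a) of Lemma~\ref{lem:gadget}. By (ii) and (iii),
\[
  \beta J\mu/4\le C\le2\beta J\mu,\qquad \theta J\mu/4\le B\le2\theta J\mu .
\]
Thus $\theta/(8\beta)\le B/C\le8\theta/\beta$. Since
$(dR)^{-1/5}\le\theta\le(dR)^{1/5}$, and $\eta^2\le(dR)^{-1/4}$ by \eqref{eq:eta},
condition (b) holds. The formulas for $\phi_2$ and $\phi_3$ in the proof of
Lemma~\ref{lem:gadget}, together with (iii) and \eqref{eq:Jmu}, give
\[
  \|\phi_k\|_\infty\le2(\alpha_1+\alpha_2)RJ\mu/N\le(\alpha_1+\alpha_2)Rd\lambda/N .
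\]
So the projection never acts, and Lemma~\ref{lem:gadget} applies. As $Z_\sigma$ and
$E_\sigma$ are disjoint, its part (2) proves (1).

By (ii), $|\mathcal J|\ge J/2$. By Lemma~\ref{lem:gadget}(1),
$\err(\phi_1)\ge\beta J\mu/N$ and $\err(\phi_2)\ge J\mu/(2N)$. For each
$j\in\mathcal J$, at least $L$ labels $\sigma$ do not occur in channel $j$, by (i). For
these labels, Lemma~\ref{lem:labels} and $x_j>0$ give
$x_j\in\Gamma\setminus E_\sigma$. By Lemma~\ref{lem:gadget}(3),
\[
  \err(\phi_3)\ge\frac J2\cdot L\cdot\frac{\beta\mu}{2LN}=\frac{\beta J\mu}{4N}.
\]
Now \eqref{eq:Jmu} proves (2) with $c=\beta/64$.
\end{proof}

\begin{remark}
The lower bound also holds on the probability simplex in $\R^{2d}$ with the uniform
starting weight, when $N\ge2(\alpha_1+\alpha_2)Rd^2\ln(dR)$. Replace each action $a$ by
$(a,R\mathbf 1-a)$, which preserves the lexicographic order. The iterates become
$\frac1{2d}\mathbf 1+(\phi_k,-\phi_k)$, and they stay in the simplex because
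$\|\phi_k\|_\infty\le1/(2d)$. The expert's weight is transformed in the same way.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
We combine Proposition~\ref{prop:KE} with the double-sample argument of
\cite{BEHW89}. Let $\varepsilon$ be the claimed bound, so that $\varepsilon N\ge8$.
Only finitely many feasible sets are possible, so there are only finitely many maps
$a(\phi,\cdot)$.

Let $\mathcal E$ be the event that some complete $\phi$ has $\err(\phi)>\varepsilon$.
Draw $N$ further states $s^{(N+1)},\ldots,s^{(2N)}$. Let $\mathcal E'$ be the event
that some $\phi$ errs on none of the first $N$ states and on at least
$\varepsilon N/2$ of the last $N$. A complete weight errs on none of the first $N$
states, by Proposition~\ref{prop:KE}. A fixed weight with error above $\varepsilon$
errs on fewer than $\varepsilon N/2$ new states with probability at most
$4/(\varepsilon N)\le1/2$, by Chebyshev's inequality. Hence
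$\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

Fix the $2N$ states. If $\phi$ errs at exactly $t$ indices, then
\[
  \sum_{n=1}^{2N}\bigl(a(\phi,s^{(n)})-a(\phi_0,s^{(n)})\bigr)\in\{-tR,\ldots,tR\}^d .
\]
By Proposition~\ref{prop:KE}, this vector determines all $2N$ actions of $\phi$, and
hence the set of indices at which $\phi$ errs. So for $t\ge1$ there are at most
$(3tR)^d$ such sets of size $t$.

Exchange $s^{(n)}$ and $s^{(N+n)}$ with probability $1/2$, independently for each $n$.
This preserves the law of the sample. A given set of size $t$ ends up entirely in the
second half with probability at most $2^{-t}$. Using
$t^d2^{-t/2}\le(2d/(e\ln2))^d$, we obtain
\[
  \Pr[\mathcal E]\le2\sum_{t\ge\varepsilon N/2}(3tR)^d2^{-t}
  \le2(4dR)^d\sum_{t\ge\varepsilon N/2}2^{-t/2}
  \le7(4dR)^d\,2^{-\varepsilon N/4}=\delta. \qedhere
\]
\end{proof}

\section{Related work}\label{sec:related}

\subsection*{Generalization in inverse optimization}
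Fatemi, Maskan, Sra and Mohajerin Esfahani \cite{FMSM26} proved the optimal rate $d/N$
for estimators that minimize a fixed convex function under constraints given by the
data. Their action-level bound requires the consistent weights to have non-empty
interior, which holds in our examples. Theorems~\ref{thm:compact} and \ref{thm:lower}
show that the bound fails when the convex program is replaced by intention learning.

Kitaoka \cite[Theorem 6.3 and Example 6.4]{Kit26b} bounded the error of every
consistent weight with unique optima on the data, in a model that also allows
suboptimal demonstrations. For optimal demonstrations, Theorem~\ref{thm:upper} replaces
the term $d^2\log(R+1)+d\log N$ in that bound by $d\log(dR)$, and
Theorem~\ref{thm:lower} shows that this is optimal.

\subsection*{Multiclass linear prediction}
Daniely and Shalev-Shwartz \cite{DS14} showed that, for suitable real features and
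$\kappa$ actions per state, some empirical risk minimizer needs
$\Omega(d\log\kappa/\varepsilon)$ samples to reach error $\varepsilon$. They also
separated the worst empirical risk minimizer from the perceptron under a margin
assumption. This is the closest earlier lower bound, and the existence of bad
consistent weights is due to them. Their learning rule is chosen adversarially. Our
lower bounds concern a prescribed algorithm, and they hold either for one distribution
and all $N$, or for $0$-$1$ actions.

\subsection*{Overfitting of full-batch gradient descent}
Amir, Koren and Livni \cite{AKL21} showed that full-batch gradient descent can
generalize worse than its stochastic version; see \cite{BL26} for recent bounds. We
borrow from Schliserman, Sherman and Koren \cite{SSK24} the idea of storing the sample
in an iterate and decoding it with a later subgradient. Those works bound the convex
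loss itself, which requires a dimension that grows with $N$. We bound the error of the
actions, and the dimension stays fixed.

\subsection*{Counting and coding}
Proposition~\ref{prop:KE} is an analogue of Chow's theorem on threshold functions
\cite{Cho61}, and using such a theorem for counting is classical. Storing
$\Theta(d\log d)$ bits in a sum of $0$-$1$ vectors is familiar from coin weighing
\cite{Lin65}. Lemma~\ref{lem:channels} additionally lets bounded integer vectors read
the stored numbers through inner products. Its use of error-correcting codes to prevent
interference is similar in spirit to \cite{AMS12}.

\section{Conclusion}

\subsection*{Compact feasible sets}
The imitation theorem of \cite{KE23b} cannot be extended from the observed states to
their distribution. Even with nine objectives, a constant margin and completion after
two updates, the error can equal $1$ for every sample size. A guarantee on unseen states
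needs either an assumption on the feasible sets or a change to the algorithm.

\subsection*{Integer actions}
Bounded integer actions are one such assumption. Here the same imitation theorem
limits what a weight can memorize, and it gives error $O(d\log(dR)/N)$. Intention
learning attains this order, so in the worst case it loses a factor $\log(dR)$ against
the minimax rate.

\subsection*{Cases not covered}
Our examples are built for a given starting point, and their first two rounds use the
lexicographic rule. We do not know whether intention learning can remain inconsistent
when the starting point is drawn at random after the problem is fixed. We also do not
know whether the factor $\log d$ occurs for structured $0$-$1$ problems such as paths or
matchings.

\end{document}
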